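# Local Whittle Estimation of the Smith–McMillan Orders of a Fractional System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orders of integration of a $p$-variate time series are the exponents with which the eigenvalues of its spectral density matrix diverge or vanish at frequency zero. Under polynomial or fractional multicointegration, some of them are not the order of any fixed linear combination of the series. An estimator of all $p$ orders is constructed from an exact representation of the discrete Fourier transform. It uses no bounds on the orders and no knowledge of the cointegrating structure. For one-sided linear systems with i.i.d. innovations having four moments, a transfer function that is smooth near zero apart from power singularities, and eigenvalues that obey power laws, the estimator has the limit distribution $N(0,\frac14I_p)$ under an undersmoothing bandwidth. This holds whatever the orders are, tied or not. A lower bound shows that the smoothness needed to attain the univariate rate uniformly grows with the spread of the orders.

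*Key words and phrases.* Discrete Fourier transform, fractional cointegration, local Whittle estimation, multicointegration, Smith–McMillan form.

## 1. Introduction.

For a single stationary series, the local Whittle (LW) estimator of the memory parameter has a $N(0,\frac14)$ limit [17]. Shimotsu and Phillips [22] used an exact identity for the discrete Fourier transform (d.f.t.), due to Phillips [15], to obtain that limit at any value of the parameter, given a known initial value and a search interval of width at most $\frac92$. See [1, 20] for later developments. The attraction of their result is that one procedure and one limit law serve before the nature of the series is known. We seek such a result for a system.

A $p$-variate series with generalized spectral density $f(\lambda)$ has $p$ orders of integration $d_1\ge\dots\ge d_p$, defined by the behavior $\mu_a(\lambda)\sim G_a\lambda^{-2d_a}$ of the eigenvalues of $f$ as $\lambda\to0$. In standard models they are the exponents of the Smith–McMillan form of the transfer function, which underlies the representation theory of cointegration [7, 8, 13]. They need not be visible in fixed linear combinations. Consider

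$$X_{1t}=(1-L)^{-d_1}u_{1t},\qquad X_{2t}=(1-L)^bX_{1t}+(1-L)^{-d_2}u_{2t},\qquad 0<b<d_1-d_2. \tag{1}$$

Every nonzero combination $\alpha'X_t$ has order $d_1$ or $d_1-b$, and only a filter uncovers $d_2$. The case $(d_1,b,d_2)=(2,1,0)$ is the stock–flow relation of multicointegration [10]. Fractional $b$ gives unbalanced cointegration [11].

Existing semiparametric estimators of the orders rely on a constant matrix to separate the components. The multivariate LW theory of [19] excludes cointegration. Robinson [18] and Shimotsu [21] treat a static relation between two series, and Hualde and Robinson [12] study static relations in larger systems. The closest results are the following two.

- Chen and Hurvich [6] estimate all the orders of a Gaussian system with a constant mixing matrix. Their centered normal limit for an order requires it to lie more than $\frac12$ below the next higher one, and tapering inflates its variance.
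- Abry and Didier [2] regress the logarithms of wavelet eigenvalues for operator fractional Brownian motion. They prove normality when the exponents are real and distinct, or all equal under a further condition, and point out that ties may produce other limits.

For multicointegration with known integer orders, see [14]. We know of no estimator that has been shown to be consistent for the orders when the cointegrating filters are unspecified.

We construct an estimator $\widehat d$, based on $m$ low frequencies, for which

$$m^{1/2}(\widehat d-d)\xrightarrow{d}N(0,\tfrac14I_p).$$

This is the law that LW estimation gives for $p$ independent stationary series. The orders may be any real numbers, with any gaps and ties, and the eigenvectors of $f$ may move with frequency. We assume a one-sided linear model with i.i.d. innovations having four moments, a second-order condition on the eigenvalues with the usual bandwidth restriction, and infinite differentiability near zero of the ill-conditioned factor of the transfer function. Section 3 verifies the conditions on the transfer function for full-rank systems built from fractional differences and rational filters, and shows what is lost with finitely many derivatives.

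The difficulty is that $\mu_1/\mu_p$ can be an arbitrarily large power of the sample size. Tapering and periodogram averaging mix neighboring frequencies. When the eigenvectors move, this carries a little of the strongest component into the weakest direction, and a little can be far too much. The exact identity of [15, 22] mixes nothing. It leaves an additive remainder, which may be very large but is a smooth function of frequency, and can therefore be removed by regression.

Several other ingredients are borrowed. Fitting the transfer function and the remainder by local polynomials is a method of system identification [16]. Frequency-domain principal components are due to Brillinger [5]. The use of a vanishing fraction of the sample for a nuisance function follows Bickel [4]. The main new step is an estimate of $f$ with small *relative* error at any polynomial condition number (Theorem 2.1).

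## 2. Estimation of the orders of integration.

We observe $X_1,\dots,X_n\in\mathbb R^p$, generated by

$$(1-L)^kX_t=\sum_{s=t_0}^{t}\psi_{t-s}u_s,\qquad t\ge1. \tag{2}$$

Here $k\ge0$ is an integer, $-\infty\le t_0\le1$, the $\psi_h$ are real square-summable $p\times q$ matrices with $q\ge p$, and $u_t=\sum_{h\ge0}\Phi_h\varepsilon_{t-h}$ is a stationary $q$-vector. None of these objects is known. Put

$$\psi(\lambda)=\sum_{h\ge0}\psi_he^{ih\lambda},\qquad \Phi(\lambda)=\sum_{h\ge0}\Phi_he^{ih\lambda},\qquad \Psi(\lambda)=(1-e^{i\lambda})^{-k}\psi(\lambda),$$

$$\Gamma=(2\pi)^{-1/2}\Psi\Phi,\qquad f=\Gamma\Gamma^*,$$

and let $\mu_1(\lambda)\ge\dots\ge\mu_p(\lambda)$ be the eigenvalues of $f(\lambda)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

The choice $t_0=1$ with zero initial values gives the truncated processes of [22]. The choice $t_0=-\infty$ gives processes with stationary differences. A polynomial trend of degree less than $k$ is absorbed by the initial values, and $k$ may be as large as we like.

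### 2.1. *The estimator.*

Split the sample into a pilot segment, made of the first $n_1=\lfloor n/\log n\rfloor$ observations, and a main segment, made of the other $n_2=n-n_1$. For a segment of length $N$ that begins after time $n'$, the d.f.t. of $X$ is

$$w_x(\lambda)=(2\pi N)^{-1/2}\sum_{t=1}^NX_{n'+t}e^{it\lambda}.$$

It is evaluated only at the Fourier frequencies of that segment, the multiples of $2\pi/N$. Let $\lambda_j=2\pi j/n_2$ and, for a bandwidth $m$, set

$$l=\lceil m^{4/5}\rceil,\qquad B=\lceil m^{3/5}\rceil,\qquad D=\lceil(\log n)^2\rceil.$$

Divide $(\lambda_l,\lambda_m]$ into bands $J=(\lambda_{j_0},\lambda_{j_1}]$ with $B\le j_1-j_0\le2B$. Sums over $j$ run over $l<j\le m$. Polynomials and regressions have complex coefficients.

*Step 1.* In each band, take the pilot d.f.t.'s $w=(w_1,\dots,w_p)'$ and an ordering of the coordinates. For each $a$, regress $w_a(\lambda)$ on

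$$\lambda^hw_b(\lambda)\quad(0\le h\le D,\ b\text{ preceding }a)\qquad\text{and}\qquad\lambda^h\quad(0\le h\le2D).$$

Let $s_a^2$ be the mean squared residual and $\widehat b_{ab}(\lambda)$ the fitted polynomial multiplying $w_b$. Keep an ordering that minimizes $\prod_as_a^2$. Let $\widehat W(\lambda)$ have entries $1/s_a$ at $(a,a)$, $-\widehat b_{ab}(\lambda)/s_a$ at $(a,b)$ when $b$ precedes $a$, and zero elsewhere. Define $\widehat f=(\widehat W^*\widehat W)^{-1}$.

*Step 2.* Let $\widehat e_{1j},\dots,\widehat e_{pj}$ be orthonormal eigenvectors of $\widehat f(\lambda_j)$, in decreasing order of the eigenvalues. Now take the d.f.t.'s of the main segment. For each $a$ and each band, minimize

$$\sum_{\lambda_j\in J}\big|\widehat e_{aj}^{\,*}\{w_x(\lambda_j)-P(\lambda_j)\}\big|^2$$

over $\mathbb C^p$-valued polynomials $P$ of degree at most $D$. Call the minimized summands $I_{aj}$.

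*Step 3.* Let $\widehat d_a$ minimize over $\mathbb R$ the convex function

$$R_a(d)=\log\sum_j\lambda_j^{2d}I_{aj}-\frac{2d}{m-l}\sum_j\log\lambda_j.$$

Choices are made measurably, and $\widehat d=0$ if a step is undefined. The $\widehat d_a$ are not to be sorted afterward.

### 2.2. *Consistency.*

**Assumption 1.** The function $\psi$ is bounded on $[-\pi,\pi]$. On some interval $(0,\lambda^*)$ it is infinitely differentiable, with

$$|\psi^{(h)}(\lambda)|\le K_h\,h!\,\lambda^{-h},\qquad h=0,1,\dots,$$

for finite constants $1\le K_0\le K_1\le\cdots$. We speak of the *analytic case* when $K_h\le K^{h+1}$ for some $K$.

**Assumption 2.** $\sum_hh^{1/2}|\Phi_h|<\infty$ and $\Phi(0)$ is nonsingular. The $\varepsilon_t\in\mathbb R^q$ are i.i.d. with mean zero, identity covariance and finite fourth moments. The initial values $X_0,\dots,X_{1-k}$ are functions of $\{\varepsilon_t:t\le0\}$ with finite fourth moments.

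**Assumption 3.** For each $a$, $\mu_a(\lambda)$ is positive for small $\lambda>0$, and $\lambda^{2d_a}\mu_a(\lambda)$ is slowly varying as $\lambda\to0+$ for some $d_a\in\mathbb R$.

**Assumption 4.** For some $\gamma>0$ and all large $n$, $n^\gamma\le m\le n^{1-\gamma}$. In the analytic case the lower bound may be replaced by $\log n=o(m^c)$ for every $c>0$.

The nonsingularity in Assumption 2 does not restrict cointegration, since all degeneracy can be placed in $\psi$. The factor $\Phi$ need not be differentiable. Define the relative errors

$$\delta_j=\|f(\lambda_j)^{-1/2}\widehat f(\lambda_j)f(\lambda_j)^{-1/2}-I_p\|.$$

**Theorem 2.1.** *Let $X_t$ satisfy (2) and Assumptions 1–4. Then $\max_j\delta_j\xrightarrow{p}0$ and, for some constant $C$,*

$$\frac1m\sum_j\delta_j^2=O_p\big\{(\log n)^C(m^{-11/20}+m^{3/5}/n)\big\}.$$

**Theorem 2.2.** *Under the same conditions, $\widehat d\xrightarrow{p}d=(d_1,\dots,d_p)'$.*

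**Remark 1.** When the orders are known to be integers, rounding $\widehat d$ recovers them with probability tending to one. In particular, the numbers of $I(2)$, $I(1)$ and $I(0)$ components are found without fitting an autoregression.

**Remark 2.** Step 1 also estimates the cointegrating filters. By Lemma 5.4, the spectrum $\widehat e_{aj}^{\,*}f(\lambda_j)\widehat e_{aj}$ of the $a$th estimated combination equals $\mu_a(\lambda_j)\{1+o_p(1)\}$ uniformly in $j$, however much larger the other eigenvalues are.

### 2.3. *Asymptotic normality.*

**Assumption 3′.** For some $\beta\in(0,2]$ and constants $G_a>0$,

$$\mu_a(\lambda)=G_a\lambda^{-2d_a}\{1+O(\lambda^\beta)\}\quad\text{as }\lambda\to0+,\qquad a=1,\dots,p.$$

**Assumption 4′.** Assumption 4 holds and $m^{1+2\beta}/n^{2\beta}\to0$.

**Theorem 2.3.** *Let $X_t$ satisfy (2) and Assumptions 1, 2 and 3′.*

(a) *Under Assumption 4, $\widehat d-d=O_p\{m^{-1/2}+(m/n)^\beta\}$.*

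(b) *Under Assumption 4′, $m^{1/2}(\widehat d-d)\xrightarrow{d}N(0,\frac14I_p)$.*

With $m\asymp n^{2\beta/(2\beta+1)}$, part (a) gives the rate $n^{-\beta/(2\beta+1)}$, which is minimax for a single series under the scalar form of Assumption 3′ [9]. Part (b) gives confidence regions with no variance to estimate. It also has the following immediate consequence.

**Corollary 2.4.** *Under the conditions of Theorem 2.3(b), let $\mathcal A$ be a set of $h\ge2$ indices and $\bar d$ the mean of $\widehat d_a$ over $\mathcal A$. Then $4m\sum_{a\in\mathcal A}(\widehat d_a-\bar d)^2$ converges in distribution to $\chi^2_{h-1}$ if the orders $d_a$, $a\in\mathcal A$, are equal. Otherwise it diverges in probability.*

The choice $\mathcal A=\{1,\dots,h\}$ tests whether there are at least $h$ common trends of the highest order.

**Remark 3.** At a tie the eigenvectors may not be estimable. This does no harm, because every unit vector in a tied eigenspace has the right spectrum, and the vector is selected independently of the innovations of the main segment. Part (b) concerns a fixed system. We do not claim uniformity as two distinct pairs $(d_a,G_a)$ merge.

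**Remark 4.** The exponent $\beta$ describes the eigenvalues, and it can be as small as the least nonzero gap between the orders. The bandwidth in [6] is restricted in the same way. Estimators that exploit a correctly specified static model, as in [18, 21], can avoid this restriction. For $p=1$, our assumptions on $u_t$ are in some respects stronger than those of [22], which allow martingale differences.

**Remark 5.** The constants in Section 2.1 were chosen to keep the proofs short. No simulations are reported, and no claim is made about finite samples.

## 3. Scope of the assumptions.

Let $\mathbb F$ be the field of quotients of finite sums $\sum_h(1-z)^{\alpha_h}g_h(z)$, where the $\alpha_h$ are real and the $g_h$ are analytic at $z=1$.

**Proposition 3.1.** *Let Assumption 2 hold and let $\psi$ be bounded. Suppose that, for small $\lambda>0$, $\Psi$ is a matrix of rank $p$ over $\mathbb F$, evaluated at $z=e^{i\lambda}$. Then Assumption 1 holds in the analytic case, and*

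$$\Psi=U\,\mathrm{diag}\{(1-z)^{-d_1},\dots,(1-z)^{-d_p}\}\,V,\qquad d_1\ge\dots\ge d_p. \tag{3}$$

*Here $U$ is $p\times p$ and $V$ is $p\times q$, and for some $\beta_0>0$ each of $U$, $V$ and $\Phi$ is within $O(\lambda^{\beta_0})$ of a limit of full row rank. Assumption 3′ holds with these $d_a$, with $\beta$ the minimum of $2$, $\beta_0$ and the nonzero gaps $d_a-d_{a+1}$.*

Equation (3) is the local Smith–McMillan form. The proposition covers vector ARFIMA models with the filters in either order, autoregressions integrated of any order, the models of [8, 13], sums of fractional components, and (1), provided that the transfer function has rank $p$ and no other singularity in the closed unit disc. The single bandwidth $m=\lfloor\exp\sqrt{\log n}\rfloor$ satisfies Assumption 4′ for all of them.

Assumption 1 asks for derivatives of every order. The next result explains why.

**Theorem 3.2.** *Fix integers $s,\sigma\ge1$ and $\beta\in(0,2]$, and put $\epsilon_n=n^{-2\beta s/(2s+2\sigma+\beta)}$. There are bivariate stationary Gaussian systems $\mathcal P_0$ and $\mathcal P_n$ of the form (2), with $u_t=\varepsilon_t$, such that:*

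(i) *Assumptions 1, 2 and 3′ hold, with $\sup|\psi|$, $K_0,\dots,K_s$, $G_a^{\pm1}$ and the constant in Assumption 3′ bounded in $n$;*

(ii) *their orders are $(0,-\sigma)$ and $(0,-\sigma-\epsilon_n)$, respectively;*

(iii) *the total variation distance between their laws for $(X_1,\dots,X_n)$ tends to zero.*

Thus, if only $s$ derivatives are controlled, no estimator of $d_2$ is uniformly more accurate than $\epsilon_n$ in order. This is slower than the univariate rate whenever $s<\frac14+\sigma/(2\beta)$, so no fixed $s$ serves for all spreads $\sigma$.

## 4. Proofs.

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or on the band. We write $x\lesssim y$ for $x\le(\log n)^Cy$, and $\|\cdot\|_4$ for the $L^4$ norm. Statements are for large $n$. By Assumption 4, every power of $\log n$ is dominated by every positive power of $m$.

For $J=(\lambda_{j_0},\lambda_{j_1}]$ put

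$$\lambda_J=\lambda_{j_0},\qquad J^+=[\lambda_J,(1+m^{-1/40})\lambda_J]\supset J,\qquad\tau_J=m^{1/40}B/j_0.$$

Let $\langle\cdot\rangle$ denote the average over the pilot frequencies in $J$, whose number is of order $B/\log n$. In either segment, $\xi=(2\pi)^{1/2}w_\varepsilon$. These vectors have mean zero and identity covariance, and are uncorrelated across Fourier frequencies.

We use Potter's bound: if $b$ is slowly varying and $c>0$, then $b(\lambda)/b(\lambda')\le2\max(\lambda/\lambda',\lambda'/\lambda)^c$ for small arguments. It shows that on $J^+$

$$c\le\mu_a(\lambda)/\mu_a(\lambda_J)\le C,\qquad n^{-C}\le\mu_a(\lambda)\le n^C. \tag{4}$$

### 4.1. *Proof of Theorem 2.1.*

Fix a band. By Lemma 5.1, the pilot d.f.t.'s satisfy

$$w=\Gamma_0\widetilde\xi+P,\qquad\widetilde\xi=M(\xi+\rho),\qquad\|\widetilde\xi-\xi\|_4\le C(B/n)^{1/2}, \tag{5}$$

where $\Gamma_0$ and $P$ are polynomials of degree at most $\log n$. Let $\epsilon_J$ be the supremum of

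$$|\langle\varphi(\widetilde\xi\widetilde\xi^*-I_q)\rangle|+|\langle\varphi\widetilde\xi\rangle| \tag{6}$$

over scalar polynomials $\varphi$ of degree at most $4D$ with $\sup_J|\varphi|\le1$. Lemma 5.2(b) gives

$$\sum_JE\epsilon_J^2\lesssim m/B^2+m/n.$$

We may therefore work on the event that $\max_J\epsilon_J\le m^{-c}$, for a small $c>0$.

Call a $p\times p$ polynomial matrix $W$ *admissible* if it has degree at most $D$, has a constant positive diagonal, and is lower triangular for some ordering of the coordinates. Minimizing row by row shows that Step 1 minimizes, over admissible $W$,

$$Q(W)=\min_{\deg P'\le2D}\langle|Ww-P'|^2\rangle-\log(\det W)^2.$$

Put

$$f_0=\Gamma_0\Gamma_0^*,\qquad S=f_0^{1/2}W^*Wf_0^{1/2},\qquad H=\Gamma_0^*W^*W\Gamma_0.$$

Then $H=O^*SO$, where $O=f_0^{-1/2}\Gamma_0$ satisfies $OO^*=I_p$. Hence $\operatorname{tr}H=\operatorname{tr}S$, and $|H-H'|=|S-S'|$ for any two choices of $W$. Since $H$ is a polynomial of degree at most $4D$, Lemma 5.2(a) gives

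$$\sup_J\operatorname{tr}S\lesssim\langle\operatorname{tr}S\rangle,\qquad\sup_J|S-S'|\lesssim\langle|S-S'|^2\rangle^{1/2}. \tag{7}$$

The polynomial $WP$ is absorbed by $P'$, so

$$Q(W)=\langle\operatorname{tr}S-\log\det S\rangle+\langle\log\det f_0\rangle+\langle\operatorname{tr}H(\widetilde\xi\widetilde\xi^*-I_q)\rangle-\varrho(W). \tag{8}$$

Here $\varrho(W)$ is the squared norm, for $\langle\cdot\rangle$, of the projection of $W\Gamma_0\widetilde\xi$ on the polynomials of degree at most $2D$. Expand this projection in orthonormal polynomials. By (6), (7) and Lemma 5.2(a),

$$0\le\varrho(W)\lesssim\epsilon_J^2\langle\operatorname{tr}S\rangle.$$

The last two terms of (8) are therefore $o(1)\langle\operatorname{tr}S\rangle$, uniformly in $W$. In particular $Q$ is bounded below, so every $s_a$ is positive.

Lemma 5.3 supplies an admissible $W_0$ for which $\sup_J|S_0-I_p|\lesssim\tau_J$. The inequality $Q(\widehat W)\le Q(W_0)$ first gives $\langle\frac12\operatorname{tr}\widehat S-\log\det\widehat S\rangle\le C$. Hence $\langle\operatorname{tr}\widehat S\rangle\le C$, and $\sup_J\|\widehat S\|\lesssim1$ by (7).

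Now apply the same inequality again, using

$$x-1-\log x\ge\frac{(x-1)^2}{2\max(1,x)}$$

for the eigenvalues of $\widehat S$, and (6) for $\widehat H-H_0$. With $y=\langle|\widehat S-S_0|^2\rangle^{1/2}$, we get

$$\langle|\widehat S-I_p|^2\rangle\lesssim\tau_J^2+\epsilon_Jy+\epsilon_J^2.$$

The same bound holds for $y^2$, so $y\lesssim\tau_J+\epsilon_J$. By (7), $\sup_J|\widehat S-I_p|\lesssim\tau_J+\epsilon_J$.

Since $\widehat S=f_0^{1/2}\widehat f^{-1}f_0^{1/2}$ and $f=\Gamma_0MM^*\Gamma_0^*$, it follows that

$$\delta_j\lesssim\tau_J+\epsilon_J+(B/n)^{1/2},\qquad\lambda_j\in J.$$

This proves that $\max_j\delta_j\xrightarrow{p}0$. The average of $\tau_J^2$ over $j$ is $O\{m^{1/20}B^2/(ml)\}=O(m^{-11/20})$, and $E\epsilon_J^2\lesssim1/B+B/n$. The second assertion follows. ∎

### 4.2. *Proof of consistency.*

Work on the event $\max_j\delta_j\le\frac12$, which is determined by the pilot sample. The main-segment vectors $\xi_j=\xi(\lambda_j)$ are independent of that sample. Define the row vectors and scalars

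$$v_{aj}=\mu_a(\lambda_j)^{-1/2}\,\widehat e_{aj}^{\,*}\Gamma(\lambda_j),\qquad Z_{aj}=I_{aj}/\mu_a(\lambda_j).$$

By Lemma 5.4(a),

$$v_{aj}v_{bj}^*=I\{a=b\}+O(\delta_j). \tag{9}$$

We first show that, for nonrandom real weights $c_j$,

$$\sum_jc_jZ_{aj}=\sum_jc_j|v_{aj}\xi_j|^2+O_p\big\{\max_j|c_j|\,(Dm^{2/5}+mn^{-1/2})\big\}. \tag{10}$$

Let $\eta$ and $\eta'$ have entries $v_{aj}\xi_j$ and $v_{aj}\rho(\lambda_j)$, with $\rho$ from Lemma 5.1. Step 2 removes the polynomial in that lemma exactly. Its residuals, divided by $\mu_a(\lambda_j)^{1/2}$, therefore form the vector $(I-\Pi)(\eta+\eta')$. In each band, $\Pi$ is an orthogonal projection of rank at most $p(D+1)$, conjugated by $\mathrm{diag}\{\mu_a(\lambda_j)^{1/2}\}$. It depends only on the pilot sample, and $\|\Pi\|\le C$ by (4).

With $\mathbf c=\mathrm{diag}(c_j)$, the Hermitian matrix $(I-\Pi)^*\mathbf c(I-\Pi)-\mathbf c$ has rank $O(Dm/B)$ and norm $O(\max|c_j|)$. The conditional covariance of $\eta$ is diagonal and bounded. So the quadratic form of this matrix in $\eta$ has conditional expected modulus $O(\max|c_j|\,Dm/B)$. Also $|\eta|^2=O_p(m)$ and $|\eta'|^2=O_p(m/n)$. This proves (10).

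If $|c_j|\le C(m/j)^{1/4}$, then $\max|c_j|\le Cm^{1/20}$ and $\sum c_j^2=O(m)$. For such weights, (9), (10) and Lemma 5.5(a) give

$$m^{-1}\sum_jc_j(Z_{aj}-1)\xrightarrow{p}0. \tag{11}$$

Define

$$\nu_j=\log j-\frac1{m-l}\sum_{j'}\log j',\qquad b_j=\frac{\lambda_j^{2d_a}\mu_a(\lambda_j)}{\lambda_m^{2d_a}\mu_a(\lambda_m)},\qquad g_a(t)=\frac1m\sum_j\nu_je^{2t\nu_j}b_jZ_{aj}.$$

The function $g_a$ is nondecreasing and has the sign of $R_a'(d_a+t)$. We have $\nu_j=1+\log(j/m)+o(1)$ uniformly in $j$. Also $b_j\le2(m/j)^{1/100}$, and $b_j\to1$ when $j/m\to x\in(0,1]$. For $|t|\le1/10$, (11) and dominated convergence give

$$g_a(t)\xrightarrow{p}\int_0^1(1+\log x)(ex)^{2t}\,dx.$$

The limit is strictly increasing and vanishes at zero. Hence, with probability tending to one, the minimizer exists and lies in any given neighborhood of $d_a$. ∎

### 4.3. *Proof of asymptotic normality.*

By (11), $g_a'(0)\xrightarrow{p}2\int_0^1(1+\log x)^2dx=2$ and $\sup_{|t|\le1/10}|g_a''(t)|=O_p(1)$. Consistency and the mean value theorem give

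$$\widehat d_a-d_a=-g_a(0)/\{2+o_p(1)\}. \tag{12}$$

Under Assumption 3′, $b_j=1+O(\lambda_m^\beta)$. Moreover, each pair of eigenvalues is of one of two kinds. If $(d_a,G_a)=(d_b,G_b)$, then $\mu_b/\mu_a=1+O(\lambda^\beta)$. Otherwise $|\mu_a-\mu_b|\ge c\max(\mu_a,\mu_b)$ near zero. Lemma 5.4(b) therefore improves (9) to

$$|v_{aj}|^2=1+O(\delta_j^2+\lambda_m^\beta). \tag{13}$$

By Theorem 2.1 and the inequality $2(\log n)^Cm^{-2/5}\lambda_m\le(\log n)^{2C}m^{-4/5}+\lambda_m^2$,

$$m^{-1}\sum_j|\nu_j|\delta_j^2=o_p(m^{-1/2})+O_p(\lambda_m^2).$$

Since $\sum_j\nu_j=0$, equations (10), (11) and (13) yield

$$g_a(0)=m^{-1/2}Y_a+o_p(m^{-1/2})+O_p(\lambda_m^\beta), \tag{14}$$

where

$$Y_a=m^{-1/2}\sum_j\nu_j\big(|v_{aj}\xi_j|^2-|v_{aj}|^2\big).$$

For $\alpha\in\mathbb R^p$ we have $\sum_a\alpha_aY_a=\sum_j(\xi_j^*A_j\xi_j-\operatorname{tr}A_j)$, with

$$A_j=m^{-1/2}\nu_j\sum_a\alpha_av_{aj}^*v_{aj}.$$

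These matrices depend only on the pilot sample. By (9) and $m^{-1}\sum\nu_j^2\to1$, we have $\max|A_j|\xrightarrow{p}0$ and $\sum|A_j|^2\xrightarrow{p}|\alpha|^2$. Apply Lemma 5.5(b) conditionally, along subsequences on which these limits hold almost surely. This gives $Y\xrightarrow{d}N(0,I_p)$. Both parts of Theorem 2.3 follow from (12) and (14). ∎

### 4.4. *Proof of Proposition 3.1.*

Expand the analytic factors and collect equal powers. Each nonzero element of $\mathbb F$ then has the form $a(1-z)^\alpha\{1+O(|1-z|^c)\}$, with $a\ne0$, in the neighborhood of $1$ slit along $[1,\infty)$. Call $\alpha$ its exponent.

The entries of $\psi$ are bounded, so their exponents are nonnegative. They are thus analytic and uniformly bounded on the discs $|\lambda'-\lambda|\le\lambda/2$, for small $\lambda>0$. Cauchy's estimates give the analytic case of Assumption 1.

Apply Gaussian elimination to the rows and columns of $\Psi$, always pivoting on an entry of least exponent. The multipliers have nonnegative exponents and the elementary matrices have determinant $\pm1$, so their limits exist and are nonsingular. The exponents of successive pivots do not decrease. This gives (3). Assumption 2 gives $\Phi(\lambda)=\Phi(0)+O(\lambda^{1/2})$.

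Multiplication on either side by $I+O(\lambda^\beta)$ changes every singular value of a matrix by a factor $1+O(\lambda^\beta)$. Let $\Lambda$ be the diagonal matrix in (3). Up to such factors, $\Gamma$ has the singular values of $U_0\Lambda A$, where $U_0$ and $A$ are constant and of full row rank. After removing a unitary factor we may take $U_0$ upper triangular. Then

$$U_0\Lambda=\Lambda\{U_1+O(\lambda^\beta)\},$$

where $U_1$ is the block-diagonal part of $U_0$, the blocks corresponding to equal orders. Write $U_1A=A_1O$ with $A_1$ square and lower triangular and $OO^*=I_p$. In the same way, $\Lambda A_1=\{A_2+O(\lambda^\beta)\}\Lambda$, with $A_2$ block diagonal and nonsingular. The singular values of $A_2\Lambda$ are constant multiples of $|1-z|^{-d_a}=\lambda^{-d_a}\{1+O(\lambda^2)\}$. ∎

### 4.5. *Proof of Theorem 3.2.*

The construction hides a change in the weak component behind a long lag of the strong one. Write $\epsilon=\epsilon_n$, $\kappa=\epsilon^{1/\beta}$ and $h=s+\sigma$. Then $n\kappa\ge1$ and

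$$\epsilon^{1/2}\kappa^\sigma(n\kappa)^s=1. \tag{15}$$

Let $b$ be the Butterworth polynomial of degree $h$: it is real and monic, has its zeros in the open left half-plane, and satisfies $|b(ix)|^2=1+x^{2h}$. Put

$$a=\{\zeta^h/b(\zeta)\}^{\epsilon/h},\qquad\zeta=\frac{1-z}{\kappa(1+z)}.$$

This is a bounded analytic function of $z$ in the unit disc, with real coefficients. It extends, with a uniform bound, to a fixed sector in $\zeta$ wider than the right half-plane. Hence its $r$th derivative in $\lambda$ is $O(\lambda^{-r})$ near zero, uniformly in $n$. With $x=|\tan(\lambda/2)|/\kappa$,

$$|a|^2=x^{2\epsilon}(1+x^{2h})^{-\epsilon/h}=(2\kappa)^{-2\epsilon}\lambda^{2\epsilon}\{1+O(\lambda^\beta)\} \tag{16}$$

on $(0,1)$, because $\epsilon\log(1+x^{2h})\le C\epsilon x^\beta\le C\lambda^\beta$. Note that $(2\kappa)^{-2\epsilon}\to1$.

The function $g_0=(1-|a|^2)^{1/2}$ is even, decreases on $[0,\pi]$, and satisfies $g_0^2\le\epsilon\log(1+x^{-2h})$. Therefore

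$$\int g_0\le C\epsilon^{1/2}\kappa,\qquad g_0(\lambda)\le C\epsilon^{1/2}(\kappa/|\lambda|)^t\quad(1\le t\le h).$$

Let $\chi$ be a smooth even cutoff, equal to one on $[-\frac12,\frac12]$ and to zero outside $[-1,1]$. Form $g$ by multiplying the $j$th Fourier coefficient of $g_0$ by $\chi(j/n)$. This is convolution with a kernel whose $r$th derivative is $O\{n^{1+r}(1+n|\lambda|)^{-h}\}$, so $g$ is uniformly bounded. Split the convolution according to whether the argument of $g_0$ exceeds $\lambda/2$ in modulus. Using $n\kappa\ge1$, we get

$$|g^{(r)}(\lambda)|\le Cn^r\epsilon^{1/2}(\kappa/\lambda)^t,\qquad0\le r\le s,\quad1\le t\le h. \tag{17}$$

Take $k=0$, $t_0=-\infty$ and Gaussian innovations. Let $\mathcal P_0$ and $\mathcal P_n$ have the transfer functions

$$\begin{pmatrix}1&0\\0&(1-z)^\sigma\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0\\(1-z)^\sigma z^{2n}g&(1-z)^\sigma a\end{pmatrix}.$$

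Both are one-sided, because $z^{2n}g$ involves only the lags $n,\dots,3n$. By Leibniz's rule, (17) and (15), the lower left entry satisfies

$$\lambda^r|\psi_{21}^{(r)}(\lambda)|\le C\sum_{t=0}^r\lambda^{\sigma+t}n^t\epsilon^{1/2}(\kappa/\lambda)^{\sigma+t}\le C,\qquad r\le s.$$

Under $\mathcal P_n$, $2\pi\mu_1=1+O(\lambda^2)$ and $(2\pi)^2\mu_1\mu_2=|1-z|^{2\sigma}|a|^2$. With (16), this proves (i) and (ii).

In both systems $X_{2t}=(1-L)^\sigma Y_t$, where $(Y_{1-\sigma},\dots,Y_n)$ is independent of $(X_{11},\dots,X_{1n})$. Under $\mathcal P_0$, $Y$ is white noise. Under $\mathcal P_n$, its spectral density is $(1+g^2-g_0^2)/(2\pi)$. The squared Frobenius distance between the two covariance matrices is thus at most $Cn\int(g-g_0)^2$.

The function $\min\{g_0,g_0(1/n)\}$ has total variation $O\{(\epsilon\log n)^{1/2}\}$, so its $j$th Fourier coefficient is $O\{(\epsilon\log n)^{1/2}/|j|\}$. Its squared $L^2$ distance from $g_0$ is $O(\epsilon n^{-1}\log n)$. By Parseval's identity,

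$$n\int(g-g_0)^2=O(\epsilon\log n)\to0.$$

The Kullback–Leibler divergence between the two Gaussian laws therefore tends to zero, which gives (iii). ∎

## 5. Technical lemmas.

Lemmas 5.1–5.3 are stated under Assumptions 1–4. The algebraic part of the first is a matrix form of the identity in [15] and [22, Lemma 5.1].

**Lemma 5.1.** (a) *For each band $J$ and each segment, of length $N$, there is a random polynomial $P$ of degree at most $\log n$ such that, at the Fourier frequencies in $J$,*

$$w_x=\Gamma(\xi+\rho)+P,\qquad\|\rho(\lambda)\|_4\le CN^{-1/2}.$$

(b) *There are a nonrandom polynomial matrix $\Gamma_0$ of degree at most $\log n$ and $q\times q$ matrices $M(\lambda)$ such that, on $J^+$,*

$$\Gamma=\Gamma_0M,\qquad|M-I_q|\le C(\lambda-\lambda_J+1/n)^{1/2}.$$

**Proof.** Let $z=e^{i\lambda}$ and define

$$T_h(\lambda)=z^{-h}\Big\{\psi(\lambda)-\sum_{t<h}\psi_tz^t\Big\},\qquad\Theta(\omega,\lambda)=\frac{\psi(\omega)-\psi(\lambda)}{e^{i\omega}-z}.$$

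For fixed small $\lambda>0$, $\Theta$ is bounded in $\omega$. Its Fourier coefficients satisfy $\theta_{h-1}-z\theta_h=\psi_h-\psi(\lambda)I\{h=0\}$, with $\psi_h=0$ for $h<0$. Square summability forces $\theta_h=0$ for $h<0$, and then $\theta_h=T_{h+1}$ for $h\ge0$.

Let $Y_t=(1-L)^kX_t$ and $F_b(\lambda)=\sum_{s=t_0}^bT_{b+1-s}(\lambda)u_s$. When $z^N=1$, comparison of the coefficients of each $u_s$ gives

$$w_y=\psi w_u+(2\pi N)^{-1/2}z(F_{n'}-F_{n'+N}).$$

Also $w_{(1-L)x}=(1-z)w_x+(2\pi N)^{-1/2}z(X_{n'+N}-X_{n'})$. Using this $k$ times,

$$w_x=\Psi w_u+\frac{z(F_{n'}-F_{n'+N})}{(2\pi N)^{1/2}(1-z)^k}+\sum_{h=1}^k\frac{zV_h}{(1-z)^h}, \tag{18}$$

where the $V_h$ do not depend on $\lambda$ and $\|V_h\|_4\le Cn^k$.

We claim that, uniformly in $\omega\in[-\pi,\pi]$, the $r$th derivatives in $\lambda$ of

$$\Psi,\qquad z(1-z)^{-h}\quad(h\le k),\qquad z(1-z)^{-k}\Theta(\omega,\lambda)$$

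are bounded by $C^{r+1}K_{r+1}r!\,\lambda^{-k-1-r}$. Only $\Theta$ needs comment. If $|\omega-\lambda|>\lambda/2$, the reciprocal of its denominator is analytic and $O(1/\lambda)$ within distance $\lambda/4$ of $\lambda$. Otherwise write

$$\Theta=\frac{\omega-\lambda}{e^{i\omega}-e^{i\lambda}}\int_0^1\psi'\{\lambda+t(\omega-\lambda)\}\,dt,$$

whose first factor is analytic and bounded. In both cases the claim follows from Cauchy's estimates and Leibniz's rule.

The Taylor polynomials of degree $r$ at $\lambda_J$ therefore approximate these functions on $J^+$ with error at most

$$C^{r+2}K_{r+2}\,n^{k+1}m^{-(r+1)/40}.$$

For any prescribed $A$, this can be made smaller than $n^{-A}$. If $m\ge n^\gamma$, take $r$ fixed and large. In the analytic case, take $r=\lfloor\log n\rfloor$.

A linear form in the $u_s$ has $L^4$ norm at most $C$ times the $\ell^2$ norm of its coefficients. By Parseval's identity, the last two terms of (18) thus equal a random polynomial $P$ plus an error of $L^4$ norm $O(n^{k-A})$. By (4), $\Gamma$ has a right inverse $\Gamma^+$ of norm at most $n^C$. For large $A$, the error can therefore be written as $\Gamma\rho'$ with $\|\rho'\|_4\le1/n$.

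A shift by $h$ changes at most $2h$ terms of a d.f.t., so

$$\|w_u-\Phi w_\varepsilon\|_4\le CN^{-1/2}\sum_hh^{1/2}|\Phi_h|.$$

As $\Phi^{-1}$ is bounded near zero, (a) follows.

For (b), let $\Gamma_0$ be the Taylor polynomial of $(2\pi)^{-1/2}\Psi(\lambda)\Phi(\lambda_J)$, and let $E$ be $\Gamma_0$ minus that function. Then

$$\Gamma_0=\Gamma\{\Phi(\lambda)^{-1}\Phi(\lambda_J)+\Gamma^+E\}.$$

Take $M$ to be the inverse of the matrix in braces, and use $|\Phi(\lambda)-\Phi(\lambda_J)|\le C(\lambda-\lambda_J)^{1/2}$. ∎

The next two lemmas use Markov's inequality for polynomials: on an interval of length $\ell$, a polynomial $\varphi$ of degree $h$ satisfies $\sup|\varphi'|\le2h^2\ell^{-1}\sup|\varphi|$.

**Lemma 5.2.** (a) *A scalar or matrix polynomial $\varphi$ of degree at most $4D$ satisfies $\sup_J|\varphi|\le CD^2\langle|\varphi|\rangle$.*

(b) *The quantity defined by (6) satisfies $E\epsilon_J^2\lesssim1/B+B/n$.*

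**Proof.** By Markov's inequality, $|\varphi|$ is at least half its supremum on a subinterval of relative length $c/D^2$. The pilot frequencies are equally spaced and their number is much larger than $D^2$. This proves (a).

For (b), first replace $\widetilde\xi$ by $\xi$. By (5), this changes the supremum in (6) by a variable with second moment $O(B/n)$. Let $\varphi_0,\dots,\varphi_{4D}$ be real polynomials orthonormal for $\langle\cdot\rangle$. The square of the new supremum is at most

$$2\sum_h\big\{|\langle\varphi_h(\xi\xi^*-I_q)\rangle|^2+|\langle\varphi_h\xi\rangle|^2\big\}.$$

By Lemma 5.5(a) and the orthogonality of the $\xi$'s, each summand has expectation $O(B^{-1}\log n)$. ∎

**Lemma 5.3.** *With $f_0=\Gamma_0\Gamma_0^*$, there is an admissible $W_0$ such that $\sup_J|W_0f_0W_0^*-I_p|\lesssim\tau_J$.*

**Proof.** By Lemma 5.1(b) and (4), the $a$th eigenvalue of $f_0$ is of order $\mu_a(\lambda_J)$ throughout $J^+$. Order the coordinates by Cholesky elimination on $f_0(\lambda_J)$, always pivoting on the largest remaining diagonal entry. Let $\Delta_a(\lambda)$ be the leading principal minors in this ordering, with $\Delta_0=1$.

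After $a-1$ eliminations, the remaining Schur complement, padded with zeros, differs from $f_0(\lambda_J)$ by a matrix of rank $a-1$. Its largest eigenvalue is thus at least the $a$th eigenvalue of $f_0(\lambda_J)$, and the next pivot is at least $1/p$ times that. Hence

$$\Delta_a(\lambda_J)\ge c\prod_{b\le a}\mu_b(\lambda_J).$$

By interlacing, $\Delta_a\le C\prod_{b\le a}\mu_b(\lambda_J)$ on all of $J^+$. The minor is a polynomial of degree at most $2p\log n$, and the length of $J$ is at most $2\tau_J$ times that of $J^+$. Markov's inequality on $J^+$ shows that

$$t_a(\lambda)=1-\Delta_a(\lambda)/\Delta_a(\lambda_J)\quad\text{satisfies}\quad\sup_J|t_a|\lesssim\tau_J. \tag{19}$$

Let $T(\lambda)$ be the unit lower triangular matrix with $Tf_0T^*=\mathrm{diag}(\Delta_a/\Delta_{a-1})$. By Cramer's rule, each off-diagonal entry in row $a$ is a polynomial of degree at most $2p\log n$ divided by $\Delta_{a-1}$.

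Multiply these entries by $1-t_{a-1}^h$, where $h=\lfloor(\log n)/(2p)\rfloor$. Since $1-t_{a-1}^h$ is divisible by $\Delta_{a-1}$, they become polynomials of degree at most $2ph\log n\le D$. The change is at most $n^C\sup_J|t_{a-1}|^h$, which is smaller than every negative power of $n$. By (4), so is the change in $Tf_0T^*$.

Finally, multiply row $a$ by $\{\Delta_{a-1}(\lambda_J)/\Delta_a(\lambda_J)\}^{1/2}$ and apply (19). ∎

Since $S_0$ and $W_0f_0W_0^*$ have the same eigenvalues, this is the bound used in Section 4.1. The next lemma belongs to relative perturbation theory; compare [3].

**Lemma 5.4.** *Let $f$ and $\widehat f$ be positive definite, with ordered eigenvalues and orthonormal eigenvectors $(\mu_a,e_a)$ and $(\widehat\mu_a,\widehat e_a)$. Suppose that $\|f^{-1/2}\widehat ff^{-1/2}-I\|\le\delta\le\frac12$.*

(a) *$|\widehat e_a^{\,*}f\widehat e_b-\mu_aI\{a=b\}|\le4\delta(\mu_a\mu_b)^{1/2}$.*

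(b) *Suppose that every $b$ satisfies either $|\mu_b-\mu_a|\le\eta\mu_a$ or $|\mu_b-\mu_a|\ge c\max(\mu_a,\mu_b)$, and that $\delta\le c/2$. Then $|\widehat e_a^{\,*}f\widehat e_a/\mu_a-1|\le\eta+12p\delta^2/c$.*

**Proof.** We have $(1-\delta)f\le\widehat f\le(1+\delta)f$. Hence $|\widehat\mu_a-\mu_a|\le\delta\mu_a$ and $\widehat e_a^{\,*}f\widehat e_a\le3\mu_a$. Moreover,

$$|x^*(f-\widehat f)y|\le\delta(x^*fx)^{1/2}(y^*fy)^{1/2}.$$

Taking $x=\widehat e_a$ and $y=\widehat e_b$ gives (a). Taking $x=e_b$ and $y=\widehat e_a$ gives

$$|\mu_b-\widehat\mu_a|\,|e_b^*\widehat e_a|\le\delta(3\mu_a\mu_b)^{1/2}.$$

Now

$$\widehat e_a^{\,*}f\widehat e_a-\mu_a=\sum_b(\mu_b-\mu_a)|e_b^*\widehat e_a|^2.$$

Terms of the first kind contribute at most $\eta\mu_a$ in total. For a term of the second kind, $|\mu_b-\widehat\mu_a|\ge|\mu_b-\mu_a|/2$. That term is therefore at most $12\delta^2\mu_a\mu_b/|\mu_b-\mu_a|\le12\delta^2\mu_a/c$. ∎

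The last lemma is standard. We give a proof by Lindeberg's replacement method.

**Lemma 5.5.** *Let the $\varepsilon_t$ satisfy Assumption 2. Let $\xi_j$ be the values of $\xi$ at no more than $m$ distinct Fourier frequencies $\omega_j\in(0,\pi)$ of a segment of length $N$. For nonrandom matrices $A_j$, put $Y=\sum_j(\xi_j^*A_j\xi_j-\operatorname{tr}A_j)$.*

(a) *$E|Y|^2\le C\sum_j|A_j|^2$.*

(b) *If the $A_j$ are Hermitian, $\max_j|A_j|\to0$, $\sum_j|A_j|^2\to v$ and $m/N\to0$, then $Y\xrightarrow{d}N(0,v)$.*

**Proof.** It is enough to consider Hermitian $A_j$. Then $Y$ is the centered form $\sum_{s,t}\varepsilon_s'\mathsf M_{st}\varepsilon_t$, where

$$\mathsf M_{st}=N^{-1}\operatorname{Re}\sum_jA_je^{i(t-s)\omega_j}.$$

The matrix $\mathsf M$ is symmetric and block circulant, with $2|\mathsf M|^2=\sum_j|A_j|^2$ and $\|\mathsf M\|\le\max_j|A_j|$. Independence and the fourth moments give $EY^2\le C|\mathsf M|^2$, which is (a).

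For Gaussian innovations, (b) follows by diagonalizing $\mathsf M$ and applying Lyapunov's theorem. In general,

$$\sum_t|\mathsf M_{tt}|^2\le(m/N)\sum_j|A_j|^2\to0,$$

so the diagonal terms are negligible. The remaining form is affine in each $\varepsilon_t$. Every block row of $\mathsf M$ has squared norm $O(1/N)$, so the coefficient of $\varepsilon_t$ has third absolute moment $O(N^{-3/2})$. Replace the $\varepsilon_t$ one at a time by standard Gaussian vectors. Since the first two moments agree, the characteristic function changes by $O(N^{-1/2})$ in total. ∎
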